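# LOCAL POLYNOMIAL KERNEL REGRESSION WITHOUT COEFFICIENT BOUNDS: CRITICAL DESIGN SMOOTHNESS AND CRITICAL BANDWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohler (2002) made local polynomial kernel estimates consistent for every bounded design by bounding their coefficients. We ask when the bound can be omitted, if the $L_2$ error need only converge in probability. We consider coordinatewise degree $M\ge1$, boxed kernels, bounded $E\{Y^2\mid X\}$, and compactly supported design densities of Hölder smoothness $s$ on $\mathbb R^d$. For $s<d$ we construct one distribution for which the error tends to infinity almost surely, simultaneously for all bandwidths between $n^{-1/d}$ and $1$, up to logarithmic factors at both ends. Some bandwidth $n^{-\gamma}$, $0<\gamma<1/d$, gives consistency on the whole class if and only if $s\ge d$ (or $s>1$, when $d=1$ and $M\ge2$). For infinitely differentiable densities, and bandwidths that decrease at least polynomially with $nh_n^d\to\infty$, the necessary and sufficient condition is that $nh_n^{2d}$, divided by $(\log n)^{2M-2}$ if $d=1$, stays bounded away from zero.

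*Key words and phrases:* Local polynomial kernel estimates, lower bounds, necessary and sufficient conditions, sparse design.

## 1. Introduction

### 1.1 *Regression estimation*

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$ with $EY^2<\infty$. Write $\mu$ for the law of $X$ and $m(x)=E\{Y\mid X=x\}$. An estimate $m_n$ computed from the first $n$ pairs is judged by

$$L(m_n)=\int|m_n(x)-m(x)|^2\mu(dx).$$

We call it *consistent on a class* of distributions if $L(m_n)\to0$ in probability for each member of the class. Weak consistency and strong consistency each imply this property.

### 1.2 *Local polynomial kernel estimates*

Fix $M\ge1$. Let $\mathcal F_M$ be the space of polynomials of degree at most $M$ in each coordinate, and let $\mathcal F_M(\beta)$ consist of those with all coefficients in $[-\beta,\beta]$. The kernel $K$ is measurable and *boxed*:

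$$b\,I_{\{\|u\|\le r\}}\le K(u)\le B\,I_{\{\|u\|\le R\}}$$

for some positive $b,B,r,R$. For a bandwidth $h$ put

$$S_x(p)=\sum_{i=1}^n|Y_i-p(X_i)|^2K\Big(\frac{x-X_i}{h}\Big).$$

The *unmodified estimate* $m_{n,h}(x)$ is the value at $x$ of the minimizer of $S_x$ over $\mathcal F_M$. If the minimizer is not unique, we set $m_{n,h}(x)=0$. Our lower bounds do not depend on this convention.

The estimate of Kohler (2002) is $\hat p_x(x)$, where

$$\hat p_x\in\mathcal F_M(\beta),\qquad S_x(\hat p_x)\le\inf_{p\in\mathcal F_M(\beta)}S_x(p)+h^d. \tag{1.1}$$

### 1.3 *Earlier results*

For monotone radial boxed kernels, Kohler proved that (1.1) gives a weakly and strongly consistent estimate whenever $X$ is bounded, provided that $\beta_n\to\infty$, $h_n\beta_n^2\to0$ and $nh_n^d/(\beta_n^2\log n)\to\infty$. A further cut-off removes the assumption on $X$. Stone (1977) had obtained universal consistency of local linear estimates by trimming their weights.

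Kohler motivates the bound $\beta_n$ by an example due to Devroye. There $X$ is uniform, $Y$ is an independent random sign, and a window containing only two nearby points makes the expected error of the local linear estimate infinite. Seifert and Gasser (1996) also showed that the unconditional variance can be infinite. Ridging and shrinkage as remedies were analysed by Hall and Marron (1997) and Cheng *et al.* (1997).

An infinite expectation does not exclude consistency in probability. For densities bounded away from zero and infinity, local polynomial estimates even attain optimal rates in probability (Stone (1982)). Estimation near a given zero of the density was studied by Hall *et al.* (1997) and Gaïffas (2005). These papers do not determine the smoothness classes of designs, or the bandwidths, for which the coefficient bound can be dispensed with.

### 1.4 *Main results*

We consider compactly supported densities of smoothness $s$ and bounded $E\{Y^2\mid X\}$. For each $s$ we construct a distribution for which, up to logarithmic factors in the bound and in the range $n^{-1/d}\le h\le1$,

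$$L(m_{n,h})\ge\mathcal E_s(n,h):=\frac1{nh^{2d}}\max\{1,\;h\,n^{1/(d+s)}\}^{2Md}. \tag{1.2}$$

The bound holds for all these $h$ at once, so no data-driven choice among them avoids it. When $nh^{d+s}$ is bounded, we prove a matching upper bound, up to logarithms and the bias.

Two sharp thresholds result for polynomially decreasing bandwidths. The design density needs $d$ derivatives. Moreover, however smooth the density is, the critical bandwidth is $n^{-1/(2d)}$ rather than $n^{-1/d}$. We also decide what happens at both thresholds.

### 1.5 *Main idea in the proof*

The starting point is Devroye's mechanism. Informally, a window with exactly $\dim\mathcal F_M$ points produces an interpolating polynomial, whose size exceeds $T$ with probability about $1/T$. A smooth density can have almost $h^{-d}$ disjoint windows of mass $1/n$. The worst of them then has $T\approx h^{-d}$ and contributes $T^2/n$ to the error.

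A density of smoothness $s$ can also concentrate mass $1/n$ in a cube of side $w=n^{-1/(d+s)}$. Extrapolating from such a cube to distance $h>w$ multiplies the polynomial by $(h/w)^{Md}$. This explains the second factor in (1.2).

For the upper bound we must show that no other degeneracy of the nodes gives a heavier tail. We do this by expressing the derivatives of the Lagrange polynomials through products of logarithmic derivatives of minors.

### 1.6 *Notation*

Put $q=(M+1)^d$, $D=Md$ and

$$\kappa=\begin{cases}M-1,&d=1,\\0,&d\ge2,\end{cases}\qquad g(T)=\frac{(1+\log T)^\kappa}{T}\quad(T\ge1).$$

For $s>0$ and $k=\lceil s\rceil-1$, the class $\mathcal H^s$ consists of the functions on $\mathbb R^d$ with bounded continuous derivatives up to order $k$, those of order $k$ being Hölder continuous with exponent $s-k\in(0,1]$. Let $\mathcal P_s$ be the class of distributions for which $E\{Y^2\mid X\}$ is bounded and $X$ has a compactly supported density $f\in\mathcal H^s$. For $\mathcal P_\infty$ we require $f\in C_0^\infty(\mathbb R^d)$.

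The vector of monomials in $\mathcal F_M$ is $\varphi(u)\in\mathbb R^q$. For $p\in\mathcal F_M$, $\|p\|$ is the Euclidean norm of its coefficients, and $\tau(p)$ is the coefficient of $(x^{(1)}\cdots x^{(d)})^M$.

For nodes $\mathbf u=(u_1,\dots,u_q)$, let $\Phi$ have rows $\varphi(u_i)^T$ and let $\Delta=\det\Phi$. This polynomial is nonzero at product grids, hence almost everywhere. If $\Delta\ne0$, let $\ell_j\in\mathcal F_M$ be the Lagrange polynomials, so that $\ell_j(u_i)=\delta_{ij}$, and put $\Theta(\mathbf u)=\max_j\|\ell_j\|$.

Cubes are axis-parallel, and Leb is Lebesgue measure. Positive constants $c,C$ may change from line to line. They never depend on $n$, $h$ or $T$.

### 1.7 *Outline*

Section 2 contains the theorems and Section 3 their proofs. Three published results on which we rely are stated in the Appendix.

## 2. Main results

Let $\mathcal B_n=[\,n^{-1/d}(\log n)^{4s/d},\ (\log n)^{-7}\,]$.

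**THEOREM 2.1.** *For every $s>0$ there is a compactly supported density $f\in\mathcal H^s$ with the following properties. Let $X$ have density $f$, and let $\xi$ be uniform on $\{-1,1\}$ and independent of $X$.*

a) *If $Y=\xi$, then almost surely, for all sufficiently large $n$,*

$$L(m_{n,h})\ge\frac{\mathcal E_s(n,h)}{(\log n)^{6d+3}}\ge\frac{n^{(d-s)/(d+s)}}{(\log n)^{6d+3}}\qquad\text{for all }h\in\mathcal B_n. \tag{2.1}$$

*The same holds simultaneously for all estimates (1.1) with $\beta\ge n^{M+1}$.*

b) *If $Y=\xi/\sqrt{f(X)}$, then $EY^2<\infty$ and $\inf_{h\in\mathcal B_n}L(m_{n,h})\to\infty$ almost surely.*

By part b), no finite smoothness of the design replaces the coefficient bound for these bandwidths if only $EY^2<\infty$ is assumed. This is why $E\{Y^2\mid X\}$ is bounded in $\mathcal P_s$.

**THEOREM 2.2.** *Let the distribution belong to $\mathcal P_s$, $0<s<\infty$. Assume $nh_n^d\to\infty$ and $nh_n^{d+s}=O(1)$. Then*

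$$L(m_{n,h_n})=O_P\Big(b_n+\frac1{nh_n^d}\Big)+o_P\Big(\frac{(\log n)^{2\kappa}}{nh_n^{2d}}\Big) \tag{2.2}$$

*for a deterministic sequence $b_n\to0$. If $m\in\mathcal H^p$ with $p\le M+1$, then $b_n=O(h_n^{2p})$.*

**THEOREM 2.3.** *Assume $nh_n^d\to\infty$ and $h_n=O(n^{-\eta})$ for some $\eta>0$. Then $m_{n,h_n}$ is consistent on $\mathcal P_\infty$ if and only if*

$$\liminf_{n\to\infty}\frac{nh_n^{2d}}{(\log n)^{2\kappa}}>0. \tag{2.3}$$

*If (2.3) fails, there is a distribution in $\mathcal P_\infty$, with $Y$ a random sign independent of $X$, for which $L(m_{n,h_n})\to\infty$ almost surely along a deterministic subsequence.*

**COROLLARY 2.1.** *Let $0<s<\infty$. There exists $\gamma\in(0,1/d)$ such that $m_{n,n^{-\gamma}}$ is consistent on $\mathcal P_s$ if and only if either $s>d$, or $s=d$ and $\kappa=0$. In the second case $\gamma=1/(2d)$ works.*

*Remark 1.* For $M=1$ the customary bandwidth is of order $n^{-1/(d+4)}$. With this choice, the unmodified estimate is consistent on $\mathcal P_\infty$ exactly when $d\le4$. Kohler's estimate with the same bandwidth, the naive kernel and $\beta_n=\log n$ is consistent for every bounded design in every dimension.

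*Remark 2.* Enlarging the bandwidth can destroy consistency. Take $d=1$, $M=3$, $s=2$ and $h_n=n^{-\gamma}$. Theorem 2.2 gives consistency on $\mathcal P_2$ for $1/3\le\gamma<1/2$. Theorem 2.1 gives divergence for $0<\gamma<1/4$, which includes the usual local cubic choice $\gamma=1/9$.

*Remark 3.* We do not claim that (2.1) is sharp when $nh^{d+s}\to\infty$. In particular, for finite $s$ we do not identify all admissible $\gamma$.

## 3. Proofs

We begin with two lemmas on interpolation at random nodes.

**LEMMA 3.1.** *For every cube $\mathcal C\subset\mathbb R^d$ there is a constant $C$ such that, for all $T\ge1$,*

$$\mathrm{Leb}\{\mathbf u\in\mathcal C^q:\Theta>T\}\le Cg(T),\qquad\int_{\mathcal C^q}\min\{1,\Theta^2/T^2\}\,d\mathbf u\le Cg(T).$$

PROOF. The integral equals $T^{-2}\int_0^T2y\,\mathrm{Leb}\{\Theta>y\}\,dy$, so it suffices to prove the first bound.

If $d=1$, then $\|\ell_j\|$ is comparable to $|\tau(\ell_j)|=\prod_{i\ne j}|u_j-u_i|^{-1}$. The bound follows from

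$$\mathrm{Leb}\{t\in[0,1]^M:t_1\cdots t_M<1/T\}=\frac1T\sum_{i=0}^{M-1}\frac{(\log T)^i}{i!}. \tag{3.1}$$

From now on let $d\ge2$.

*First step: reduction to derivatives of $\Delta$.* Fix a unit vector $e\in\mathbb R^d$. Let $\partial_i$ denote differentiation in $u_i$ in direction $e$, and put $\partial_I=\prod_{i\in I}\partial_i$. Let $\Phi'$ have rows $\partial_i\varphi(u_i)^T$.

The matrix $G=\Phi'\Phi^{-1}$ has entries $(e\cdot\nabla)\ell_j(u_i)$. It represents $e\cdot\nabla$ on $\mathcal F_M$ in the Lagrange basis, so it is nilpotent and $\det(\mathrm{Id}-zG)=1$. Its principal minor with index set $I$ is $\partial_I\Delta/\Delta$. Cramer's rule for the $(1,1)$ entry of $(\mathrm{Id}-zG)^{-1}=\sum_kz^kG^k$ therefore gives

$$(e\cdot\nabla)^k\ell_1(u_1)=(G^k)_{11}=(-1)^k\sum_{I\subset\{2,\dots,q\},\,|I|=k}\frac{\partial_I\Delta}{\Delta}.$$

The other $\ell_j$ satisfy the analogous formula. There is a finite set $\mathcal D$ of directions such that the derivatives $(e\cdot\nabla)^kp(0)$, $e\in\mathcal D$, $0\le k\le D$, determine $p\in\mathcal F_M$. Since the nodes stay in a bounded set,

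$$\Theta\le C\max_{e\in\mathcal D}\ \max_{I\subset\{1,\dots,q\}}|\partial_I\Delta/\Delta|. \tag{3.2}$$

*Second step: a product bound.* Fix an orthogonal $q\times q$ matrix $O$. For $S\subset\{1,\dots,q\}$, let $A_S$ be the square matrix whose rows consist of the first $|S|$ coordinates of $O\varphi(u_i)$, $i\in S$. Put $\Delta_S=\det A_S$ and $\Delta_\emptyset=1$. If none of these determinants vanishes, then for $l\in I\subset S$,

$$\frac{\partial_I\Delta_S}{\Delta_S}=\sum_{i\in I}\Big(\frac{\partial_i\Delta_S}{\Delta_S}-\frac{\partial_i\Delta_{S\setminus l}}{\Delta_{S\setminus l}}\Big)\frac{\partial_{I\setminus i}\Delta_{S\setminus i}}{\Delta_{S\setminus i}}. \tag{3.3}$$

To prove this, number $S$ as $\{1,\dots,k\}$. Let $y$ be column $l$ of $A_S^{-1}$, so that $y_k=\pm\Delta_{S\setminus l}/\Delta_S$. Form $A'$ from $A_S$ by replacing each row $i\in I$ with its derivative $a_i'$. Then $\det A'=\partial_I\Delta_S$, and $(A'y)_i=0$ for $i\notin I$. Replacing the last column of $A'$ by $A'y$ and expanding along it gives

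$$y_k\,\partial_I\Delta_S=\sum_{i\in I}(-1)^{i+k}(a_i'\cdot y)\,\partial_{I\setminus i}\Delta_{S\setminus i}.$$

The formula for the derivative of an inverse matrix gives

$$\partial_iy_k=-(A_S^{-1})_{ki}\,(a_i'\cdot y)=-(-1)^{i+k}\frac{\Delta_{S\setminus i}}{\Delta_S}(a_i'\cdot y).$$

Eliminating $a_i'\cdot y$ proves (3.3), because the bracket there is $-\partial_iy_k/y_k$.

Let $\omega_S=\bigwedge_{i\in S}\varphi(u_i)$ be the vector of maximal minors of the rows $S$ of $\Phi$. Then $\Delta_S$ is the inner product of $\omega_S$ with a unit vector depending only on $O$ and $|S|$. In particular $|\partial_i\Delta_S|\le\|\partial_i\omega_S\|$.

If $O$ is Haar distributed, $|\Delta_S|/\|\omega_S\|$ is almost surely positive, and its law depends only on $|S|$ and $q$. By a union bound over $S$, there is $c=c(q)>0$ such that every $\mathbf u$ with $\Delta\neq0$ admits an $O$ with $|\Delta_S|\ge c\|\omega_S\|$ for all $S$. For this $O$, the bracket in (3.3) at $\mathbf u$ is bounded in absolute value by $C\,H(S,i)$, where

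$$H(S,i)=1+\sum_{S':\,i\in S'\subset S}\ \sum_{\alpha=1}^d\frac{\|\partial\omega_{S'}/\partial u_i^{(\alpha)}\|}{\|\omega_{S'}\|}.$$

This quantity depends neither on $O$ nor on $e$. Iterating (3.3), and using (3.2) and $H\ge1$, we obtain

$$\Theta\le C\sum_\pi\prod_{j=1}^qH(\{\pi(1),\dots,\pi(j)\},\pi(j)), \tag{3.4}$$

where $\pi$ runs over the permutations of $\{1,\dots,q\}$.

*Third step: tails of the factors.* Let the nodes be independent and uniform on $\mathcal C$. Put $H_j=H(\{1,\dots,j\},j)$, a function of $u_1,\dots,u_j$.

Consider one summand $\|\partial_t\omega\|/\|\omega\|$ of $H_j$, where $t=u_j^{(\alpha)}$, and fix all other scalar variables $t'$. The summand is at most $\sum_z|t-z|^{-1}$, where $z$ runs, with multiplicity, over the complex zeros of the components of $\omega$ that do not vanish identically in $t$. The number of terms is bounded. So, given $t'$, the summand exceeds $y$ with probability at most $C/y$. Consequently

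$$P\{H_j>y\mid u_1,\dots,u_{j-1}\}\le C/y\qquad(y>0). \tag{3.5}$$

For $j<q$ more is true. A common factor of the components of $\omega$ divides $\Delta$, by Laplace expansion, and does not involve $u_q$. By Lemma A.1 it is constant. Gauss's lemma and Bézout's identity in $\mathbb R(t')[t]$ now yield a nonzero polynomial $\Gamma(t')$ in the ideal generated by these components. Thus $|\Gamma(t')|\le C\|\omega\|$ on $\mathcal C^q$.

If the summand exceeds $y$, then $\|\omega\|\le C/y$, and hence $|\Gamma(t')|\le C/y$. By Lemma A.2, this condition on $t'$ has probability at most $Cy^{-2\delta}$ for some $\delta>0$. The summand therefore exceeds $y\ge1$ with probability at most $Cy^{-1-2\delta}$. Taking the smallest of the finitely many $\delta$, we get

$$EH_j^{1+\delta}<\infty\qquad(j<q). \tag{3.6}$$

*Fourth step: multiplication of the factors.* Put $\Pi_j=H_1\cdots H_j$ and $\Pi_0=1$. We show by induction that, for $j<q$, $\Pi_j$ has a finite moment of some order greater than one.

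Let $U=E\{H_j^{1+\delta}\mid u_1,\dots,u_{j-1}\}\ge1$. For $0<\theta<1$, (3.5) and Markov's inequality give

$$P\{H_j>y\mid u_1,\dots,u_{j-1}\}\le CU^\theta y^{-1-\theta\delta}.$$

With $p=1+\theta\delta/2$, integration and Hölder's inequality yield

$$E\Pi_j^p\le C_\theta E\{\Pi_{j-1}^pU^\theta\}\le C_\theta\big(E\Pi_{j-1}^{p/(1-\theta)}\big)^{1-\theta}(EU)^\theta.$$

For small $\theta$ this is finite, by the induction hypothesis and (3.6).

Finally, (3.5) gives $P\{\Pi_q>T\}\le C\,E\Pi_{q-1}/T$. All products in (3.4) have the law of $\Pi_q$, so the lemma follows. □

**LEMMA 3.2.** *There are constants $c,C$ such that, for all large $T$, the set*

$$\mathcal U_T=\{\mathbf u\in([0,1]^d)^q:\ \Theta\le CT,\ |\tau(\ell_1)|\ge cT\}$$

*has measure at least $cg(T)$.*

PROOF. Let $d=1$. By (3.1), $\mathrm{Leb}\{\Theta>T\}$ lies between two constant multiples of $g(T)$. Hence $\mathrm{Leb}\{T<\Theta\le CT\}\ge cg(T)$ if $C$ is large. By symmetry, $\Theta=\|\ell_1\|$ on at least a fraction $1/q$ of this set. Since $\|\ell_1\|$ is comparable to $|\tau(\ell_1)|$, the claim follows.

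Let $d\ge2$, and let $z_1,\dots,z_q$ be a product grid in $(0,1)^d$. Its first Lagrange polynomial is a product of univariate ones. It therefore has $\tau\ne0$ and takes both signs in $(0,1)^d$.

For $(u_2,\dots,u_q)$ near $(z_2,\dots,z_q)$, the polynomial $P=\Delta(\cdot,u_2,\dots,u_q)$ thus has $|\tau(P)|\ge c$ and bounded gradient. It is at least $c$ on one fixed small ball in the cube, and at most $-c$ on a fixed translate of that ball in the cube. On each segment joining corresponding points of the two balls, the set $\{1/T\le P\le2/T\}$ has length at least $c/T$. By Fubini's theorem, this set has volume at least $c/T$ in the cube.

For $u_1$ in this set, $\ell_1=P/P(u_1)$ satisfies $|\tau(\ell_1)|\ge cT$, and Cramer's rule gives $\Theta\le CT$. □

Both counterexamples rest on the next lemma.

**LEMMA 3.3.** *Let $Y$ be a uniform random sign independent of $X$, and let $X$ have density $f$. Let $0<v\le a$, and let $Z\subset[0,1]^d$ be a cube of side $\lambda$ with $\mu(Z)\le1/2$. Suppose that every lattice cube $z+[0,a]^d\subset Z$, $z\in a\mathbb Z^d$, satisfies*

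$$\mu(z+[0,a]^d)\le\frac{3^d}{n},\qquad f\ge\frac1{2nv^d}\ \text{ on }z+[0,v]^d.$$

*Put $N=(\lambda/a)^d$ and $h_0=(M+1)\sqrt d\,a/r$. If $N$, $T$ and $1/a$ are large enough, then outside an event of probability at most $Ce^{-cNg(T)}$,*

$$L(m_{n,h})\ge c\,Ng(T)\,\frac{T^2}{n}\Big(\frac av\Big)^{2D}\qquad\text{for all }h\in[h_0,2h_0]. \tag{3.7}$$

*Outside the same event, (3.7) holds for all estimates (1.1) with $\beta\ge CTv^{-D}$. All constants and thresholds depend only on $d$, $M$ and $K$.*

PROOF. A *block* is a cube $z+[0,(M+1)a]^d$ with $z\in a\mathbb Z^d$. Its diameter is $rh_0$. Choose at least $cN$ blocks whose closed $2Rh_0$-neighbourhoods are disjoint and are covered by lattice cubes contained in $Z$. Each neighbourhood has mass at most $C/n$.

Call a chosen block *exceptional* if:

1. its neighbourhood contains exactly $q$ design points;
2. in some order, their images under $x\mapsto(x-z)/v$ form an element of $\mathcal U_T$;
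3. the polynomial $P^*$ interpolating the responses at these images has $|\tau(P^*)|\ge cT$, with $c$ from Lemma 3.2.

*First step: there are many exceptional blocks.* Changing the first response changes $\tau(P^*)$ by $\pm2\tau(\ell_1)$. So, given 1 and 2, condition 3 has probability at least $1/2$.

Suppose first that the sample size is Poisson with mean $n$. Then the blocks are exceptional independently, each with probability at least

$$e^{-C}\,\frac{2^{-q}}{q!}\,\mathrm{Leb}(\mathcal U_T)\cdot\frac12\ge cg(T).$$

By Chernoff's bound, for a suitable $c$ the event $F$ that fewer than $cNg(T)$ blocks are exceptional has probability at most $e^{-cNg(T)}$.

Let $N_1$ and $N_2$ count the points inside and outside $Z$. The variable $N_2$ is independent of $(I_F,N_1)$ and is Poisson with mean at least $n/2$. By Stirling's formula,

$$P\{F\mid N_1+N_2=n\}\le P(F)\,\frac{\max_kP\{N_2=k\}}{P\{N_1+N_2=n\}}\le C\,P(F).$$

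The left-hand side is the probability of $F$ for sample size $n$.

*Second step: the error on an exceptional block.* Put $p^*(x)=P^*((x-z)/v)$. For $x$ in the block and $h\in[h_0,2h_0]$, the $q$ points have kernel weight at least $b$, and all other points have weight zero. Hence $m_{n,h}=p^*$ on the block.

The coefficients of $p^*$ are at most $CTv^{-D}$ in absolute value. If $\beta$ is at least this large, (1.1) gives $S_x(\hat p_x)\le h^d$. Then $|\hat p_x-p^*|\le(h^d/b)^{1/2}$ at the nodes, and Lagrange's formula gives

$$|\hat p_x(x)-p^*(x)|\le Ch^{d/2}\,T(a/v)^D. \tag{3.8}$$

Taking the $M$-th difference of $p^*$ with step $a$ in every coordinate produces the constant $(M!)^d(a/v)^D\tau(P^*)$. Therefore

$$\max_{k\in\{0,\dots,M\}^d}|p^*(x+ak)|\ge cT(a/v)^D\qquad(x\in z+[0,v]^d).$$

By (3.8), for small $a$ the same holds for the estimates (1.1), with a smaller $c$.

Now square and integrate over $x\in z+[0,v]^d$. Since $m=0$ and $f\ge1/(2nv^d)$ on each cube $z+ak+[0,v]^d$, the block contributes at least $cT^2(a/v)^{2D}/n$ to the error. Summing over the exceptional blocks proves (3.7). □

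PROOF OF THEOREM 2.1. Fix $\chi\in C_0^\infty((-1,2)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]^d$.

*First step: the density.* For $j\ge4$ put $\lambda_j=j^{-3}$ and $w_j=2^{-j/(d+s)}$. Call $(j,a)$ *admissible* if $a$ is a power of $1/2$ and

$$a\le j^{-6},\qquad 2^{-j}a^{-d}\le\lambda_j^s.$$

For each $j$ there are at most $j$ admissible pairs, and $\sum_{j\ge4}3j\lambda_j<1$. We can therefore assign to each admissible pair a cube $Z_{j,a}=z_{j,a}+[0,\lambda_j]^d$, in such a way that the concentric cubes of side $3\lambda_j$ are disjoint and lie in $[0,1]^d$.

If $a\le3w_j$, put $v=a$ and

$$f_{j,a}(x)=2^{-j}a^{-d}\,\chi\big((x-z_{j,a})/\lambda_j\big).$$

If $a>3w_j$, put $v=w_j$ and

$$f_{j,a}(x)=w_j^s\sum_{z\in a\mathbb Z^d\cap Z_{j,a}}\chi\big((x-z)/w_j\big).$$

In both cases the height is $2^{-j}v^{-d}\le1$.

The function $f_0=\sum f_{j,a}$ is a sum of disjointly supported rescaled copies of $\chi$. A copy of scale $t\le1$ has height at most $t^s$. Its derivatives of order $k<s$ are thus $O(t^{s-k})$, and those of order $\lceil s\rceil-1$ have Hölder constants bounded independently of the copy. The supports are disjoint and the scales tend to zero, so the series and these derivatives converge uniformly, and $f_0\in\mathcal H^s$. Also $0\le f_0\le I_{[0,1]^d}$. Define

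$$f(x)=\tfrac12f_0(x)+c_0\,\chi\big(x-(3,\dots,3)\big), \tag{3.9}$$

with $c_0$ chosen so that $\int f=1$.

*Second step: proof of* a). For $2^j\le n<2^{j+1}$ and admissible $(j,a)$, the cube $Z_{j,a}$ satisfies the hypotheses of Lemma 3.3, with $N=(\lambda_j/a)^d\ge j^{3d}$. Take $T=N/j^2\ge j$. Then $Ng(T)\ge j^2$.

The failure probabilities, summed over all large $n$ and all admissible $a$, are at most $C\sum_jj2^je^{-cj^2}<\infty$. By the Borel–Cantelli lemma, almost surely, for all large $n$, all admissible $a$ and all $h$ in the corresponding interval $[h_0,2h_0]$,

$$L(m_{n,h})\ge c\,j^{-6d-2}\,\frac1{na^{2d}}\Big(\frac av\Big)^{2D}. \tag{3.10}$$

For large $n$ these intervals cover $\mathcal B_n$. On each of them, $a$ is comparable to $h$, and $a/v$ is comparable to $\max\{1,hn^{1/(d+s)}\}$. This proves the first inequality in (2.1). The second follows from $M\ge1$.

Since $a^{-d}\le v^{-d}\le n$, we have $CTv^{-D}\le Cj^{-2}n^{M+1}$. For large $n$, (3.10) therefore also covers all estimates (1.1) with $\beta\ge n^{M+1}$.

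*Third step: proof of* b). Here $EY^2=\mathrm{Leb}\{f>0\}<\infty$ and $m=0$. Define exceptional blocks through the signs $\xi_i$. At all nodes of such a block, $1/f=2^{j+1}v^d\ge nv^d$. The interpolant is linear in the responses, so the right-hand side of (3.10) may be multiplied by $nv^d$. As $D\ge d$ and $v\le\min\{a,3w_j\}$, the resulting bound is at least

$$c\,j^{-6d-2}v^{-d}\ge c\,j^{-6d-2}\,2^{jd/(d+s)}\to\infty.\qquad\Box$$

PROOF OF THEOREM 2.2. Write $h=h_n$. The assumptions imply $h\to0$.

*First step: rich and poor cubes.* Put $\rho=r/\sqrt d$, $\mathcal C=[0,\rho)^d$ and $\mathcal C^+=[-R,\rho+R]^d$. Partition $\mathbb R^d$ into cubes $Q=x_Q+h\mathcal C$, and let $Q^+=x_Q+h\mathcal C^+$. For $x\in Q$, design points in $Q$ have kernel weight at least $b$, and those outside $Q^+$ have weight zero. The cubes $Q^+$ have bounded overlap.

Set $y_Q=nh^d\sup_{Q^+}f$. Then $n\mu(Q^+)\le Cy_Q$, and $y_Q>0$ for only $O(h^{-d})$ cubes.

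Fix disjoint small cubes $\mathcal C_1,\dots,\mathcal C_q\subset\mathcal C$ around the points of a product grid, so that $\Theta\le C$ on $\mathcal C_1\times\dots\times\mathcal C_q$. On $\mathcal C^+$, the nonnegative function $nh^df(x_Q+h\,\cdot)$ differs from its Taylor polynomial by at most $Cnh^{d+s}\le C$. For polynomials of bounded degree, the norms of $L_1(\mathcal C_j)$ and $L_\infty(\mathcal C^+)$ are equivalent. Hence there is a constant $y_0>0$ such that

$$y_Q\ge y_0\quad\Longrightarrow\quad n\mu(x_Q+h\mathcal C_j)\ge cy_Q\quad(j=1,\dots,q). \tag{3.11}$$

Let $n_{Q,j}$ count the design points in $x_Q+h\mathcal C_j$. Call $Q$ *rich* if $y_Q\ge y_0$ and $\min_jn_{Q,j}\ge1$, and *poor* otherwise. By (3.11),

$$P\{Q\text{ is poor}\}\le Ce^{-cy_Q}. \tag{3.12}$$

For $n\ge2q$, this remains true if $q$ specified observations are deleted.

Almost surely, any $q$ design points have $\Delta\ne0$. Let $x\in Q$, and put $u=(x-x_Q)/h$, $U_i=(X_i-x_Q)/h$ and $K_i=K((x-X_i)/h)$. If fewer than $q$ of the $K_i$ are positive, then $m_{n,h}(x)=0$. Otherwise $m_{n,h}(x)=\sum_iW_iY_i$, where

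$$W_i=K_i\,\varphi(u)^T\Sigma^{-1}\varphi(U_i),\qquad\Sigma=\sum_iK_i\varphi(U_i)\varphi(U_i)^T.$$

These weights reproduce $\mathcal F_M$ and satisfy $\sum_iW_i^2\le B\,\varphi(u)^T\Sigma^{-1}\varphi(u)$.

*Second step: the rich cubes.* A rich cube contains $\min_jn_{Q,j}$ disjoint groups of design points, each with one point in every $x_Q+h\mathcal C_j$. Thus $\Sigma\ge c\min_jn_{Q,j}\cdot\mathrm{Id}$, and

$$\sum_iW_i^2\le C\sum_j\frac1{1+n_{Q,j}}.$$

Take any deterministic $p\in\mathcal F_M$ and put $\psi=m-p$. Then

$$m_{n,h}(x)-m(x)=\sum_iW_i(Y_i-m(X_i))+\sum_iW_i\psi(X_i)-\psi(x).$$

Given the design, the mean square of this expression is at most

$$C\psi(x)^2+C\sum_j\frac1{1+n_{Q,j}}\Big(1+\sum_i\psi(X_i)^2I_{Q^+}(X_i)\Big).$$

A binomial variable $\nu$ with parameters $k$ and $t$ satisfies $E\{1/(1+\nu)\}\le1/((k+1)t)$. By (3.11), $E\{1/(1+n_{Q,j})\}\le C/y_Q$, and this also holds when $X_i$ is left out of the count. Since $\mu(Q)\le Cy_Q/n$,

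$$E\Big\{I_{\{Q\text{ rich}\}}\int_Q|m_{n,h}-m|^2d\mu\Big\}\le\frac Cn+C\int_{Q^+}|m-p|^2d\mu.$$

The rich cubes therefore contribute $O_P(b_n+1/(nh^d))$, where

$$b_n=\sum_Q\inf_{p\in\mathcal F_M}\int_{Q^+}|m-p|^2d\mu.$$

Approximating $m$ in $L_2(\mu)$ by a uniformly continuous function and using bounded overlap shows that $b_n\to0$. Taylor's theorem gives the stated bound on $b_n$ for smooth $m$.

*Third step: the poor cubes.* Let $k_Q$ count the design points in $Q^+$. For a set $J$ of $q$ indices, put $\Theta_{Q,J}=\Theta((U_i)_{i\in J})$ if all $X_i$, $i\in J$, lie in $Q^+$, and $\Theta_{Q,J}=0$ otherwise. By Lemma A.3,

$$|m_{n,h}(x)|^2\le C\sum_J\Theta_{Q,J}^2\sum_iY_i^2I_{Q^+}(X_i)\qquad(x\in Q).$$

Both $m$ and $E\{Y^2\mid X\}$ are bounded. Given the design, the expected error on the poor cubes is thus at most

$$\frac Cn\sum_Qy_QI_{\{Q\text{ poor}\}}+\frac Cn\,V_n,\qquad V_n=\sum_Q\sum_Jy_Qk_QI_{\{Q\text{ poor}\}}\Theta_{Q,J}^2. \tag{3.13}$$

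By (3.12), the first term has expectation $O(1/(nh^d))$. For the second term and $T\ge1$ we use

$$\min\{1,V_n/T^2\}\le\sum_Q\sum_J(1+y_Qk_Q)I_{\{Q\text{ poor}\}}\min\{1,\Theta_{Q,J}^2/T^2\}.$$

Fix $J$ and condition on $(X_i)_{i\in J}$. Deleting these points leaves a poor cube poor and lowers $k_Q$ by at most $q$. By (3.12) and the Cauchy–Schwarz inequality, the conditional expectation of $(1+y_Qk_Q)I_{\{Q\text{ poor}\}}$ is at most $C(1+y_Q)^2e^{-cy_Q}$.

There are at most $n^q$ sets $J$, and the density of $(U_i)_{i\in J}$ on $(\mathcal C^+)^q$ is at most $(y_Q/n)^q$. Lemma 3.1 gives

$$P\{V_n\ge T^2\}\le Cg(T)\sum_Q\Psi(y_Q),\qquad\Psi(y)=y^q(1+y)^2e^{-cy}. \tag{3.14}$$

*Fourth step: few cubes contribute to (3.14).* We claim that

$$h^d\sum_Q\Psi(y_Q)=\rho^{-d}\int\Psi(y_{Q(x)})\,dx\to0, \tag{3.15}$$

where $Q(x)$ is the cube containing $x$. The integrand is bounded and vanishes outside a fixed bounded set, so it suffices to prove convergence almost everywhere.

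If $f(x)>0$, then $y_{Q(x)}\ge nh^df(x)\to\infty$, and the integrand tends to zero.

The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applying this repeatedly, we see that almost every zero $x$ of $f$ is a Lebesgue density point of the set $A$ on which all derivatives of $f$ of order less than $s$ vanish. For such $x$, every point of $Q(x)^+$ lies within distance $o(h)$ of $A$, uniformly over $Q(x)^+$. Taylor expansion at the nearest point of $A$ gives $\sup_{Q(x)^+}f=o(h^s)$. Hence $y_{Q(x)}=o(nh^{d+s})\to0$. This proves (3.15).

Finally, fix $\epsilon>0$ and take $T=\epsilon h^{-d}(\log n)^\kappa$ in (3.14). For large $n$ we have $T\ge1$ and $g(T)\le Ch^d/\epsilon$. By (3.15), $V_n=o_P(h^{-2d}(\log n)^{2\kappa})$. Markov's inequality, applied conditionally on the design, transfers the bounds on (3.13) to the error itself. Together with the second step this gives (2.2). □

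PROOF OF THEOREM 2.3. Sufficiency follows from Theorem 2.2 with $s=1/\eta$.

Suppose that (2.3) fails. For $j\ge1$ choose cubes $Z_j=z_j+[0,\lambda_j]^d$ with $\lambda_j=2^{-j-2}$, whose concentric triples are disjoint and lie in $[0,1]^d$. For a subsequence $(n_j)$ put

$$a_j=\frac{r\,h_{n_j}}{(M+1)\sqrt d},\qquad N_j=\Big(\frac{\lambda_j}{a_j}\Big)^d,\qquad\epsilon_j=\frac{n_jh_{n_j}^{2d}}{(\log n_j)^{2\kappa}}.$$

The assumptions allow us to choose the subsequence so that

$$\epsilon_j\le2^{-j^2},\qquad(n_ja_j^d)^{-1}\le2^{-j^2},\qquad N_j/j\ge n_j^{\eta d/2}.$$

By the second condition, the series

$$f_0(x)=\sum_j(n_ja_j^d)^{-1}\chi\big((x-z_j)/\lambda_j\big)$$

converges uniformly together with all its derivatives. Define $f\in C_0^\infty(\mathbb R^d)$ by (3.9), and let $Y$ be an independent uniform sign.

Apply Lemma 3.3 to $Z_j$ with $n=n_j$, $v=a=a_j$ and $T=N_j(\log n_j)^\kappa/j$. The third condition gives $\log T\ge c\log n_j$, so $N_jg(T)\ge cj$. For large $j$, outside an event of probability $Ce^{-cj}$,

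$$L(m_{n_j,h_{n_j}})\ge\frac{c\,jT^2}{n_j}\ge\frac{c\,\lambda_j^{2d}}{j\,\epsilon_j}.$$

The right-hand side tends to infinity, and the Borel–Cantelli lemma completes the proof. □

PROOF OF COROLLARY 2.1. If $s>d$, or if $s=d$ and $\kappa=0$, apply Theorem 2.2 with $\gamma=1/(d+s)$.

If $s<d$, Theorem 2.1 a) excludes every $\gamma\in(0,1/d)$.

There remains the case $s=d=1$, $M\ge2$. Theorem 2.3 excludes $\gamma\ge1/2$. For $\gamma<1/2$ we have $\mathcal E_1(n,n^{-\gamma})=n^{(M-1)(1-2\gamma)}$, so Theorem 2.1 a) excludes these values too. □

## Appendix

### A. Some results on polynomials and least squares

**LEMMA A.1** (D'Andrea and Tabera (2009), case of characteristic zero). *Let $\alpha_1,\dots,\alpha_q\in\mathbb N_0^d$ be distinct, with affine span of dimension at least two. Suppose that the monomials $x^{\alpha_j}$ have no common factor. Then $\det(u_i^{\alpha_j})_{i,j\le q}$ is irreducible over $\mathbb C$ as a polynomial in the coordinates of $u_1,\dots,u_q$.*

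The monomials of $\mathcal F_M$ satisfy these conditions when $d\ge2$ and $M\ge1$.

**LEMMA A.2** (Brudnyi and Ganzburg (1973)). *Let $\Gamma\not\equiv0$ be a real polynomial of degree at most $k$, $k\ge1$, and let $\mathcal C$ be a cube. There is a constant $C$ such that $\mathrm{Leb}\{t\in\mathcal C:|\Gamma(t)|\le\epsilon\}\le C\epsilon^{1/k}$ for all $\epsilon>0$.*

**LEMMA A.3** (Jacobi's formula; see Ben-Tal and Teboulle (1990)). *Let $a_1,\dots,a_k$ span $\mathbb R^q$, and let $K_1,\dots,K_k>0$. The minimizer of $\sum_iK_i(y_i-a_i^T\theta)^2$ is a convex combination of the solutions of the nonsingular systems $a_i^T\theta=y_i$ $(i\in J)$, $|J|=q$. The weights are proportional to $\det((a_i)_{i\in J})^2\prod_{i\in J}K_i$.*
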